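\documentclass{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cY{\mathcal{Y}}
\def\bX{\mathbf{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\begin{document}

\title{Mean-Field Theory at Long Times for Sparse Networks of Stochastic Neurons with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bootstrap percolation describes a neuronal culture in which every neuron fires at most once. We study neurons that leak, reset, inhibit and fire repeatedly, on a directed random graph with given degrees whose limiting degree law has a finite mixed moment. A neuron has finitely many states. At each time step it reads a randomly chosen part of its own recent past and of the recent past of its inputs. The classical criterion for ergodicity asks that the expected number of values read, summed over the neuron and all its inputs, be less than one. We assume this bound with the sum over the inputs replaced by a maximum. This does not limit the degrees or the synaptic weights, and it allows several phases. We prove that from every initial state, even one chosen with knowledge of the wiring, the empirical law of the trajectories approaches the set of solutions of the dynamical mean-field equation in a time independent of the size $n$ of the network. It then stays close to this set for a time exponential in $n$. The law of a typical neuron is determined by the law of the population and by the local wiring. The conclusion can fail when the bound equals one.
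\end{abstract}

\section{Introduction}
The response of a neuronal culture to an electrical stimulus is well described by a threshold process on a directed random graph~\cite{Breskin,Cohen}. Physicists compute this response from a mean-field equation, in which the inputs of a neuron are treated as independent. Amini~\cite{Amini} proved that the equation gives the correct final state. In his theorem time tends to infinity \emph{before} the size of the network does. This is possible because each neuron fires once, so that each synapse can be revealed at the only moment when it is used. Living neurons are different. Their potential leaks away, which already changes the response of a culture~\cite{Renault}. They also recover and fire again, using the same synapses each time. The assumption of independent inputs is made for such networks as well~\cite{DGZ,Brunel}. When neurons have memory it leads to an equation for the law of a whole spike train, known as dynamical mean-field theory~\cite{Dummer,Metz}.

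Is this theory correct at long times? The question goes back at least to Amari, Yoshida and Kanatani~\cite{AYK}, who separated validity on bounded time intervals from validity uniformly in time. On sparse graphs the former follows from local convergence to a tree~\cite{RCF,LRW}. That argument ends after $O(\log n)$ steps, when the inputs of a neuron acquire common ancestors. From then on the state depends on the whole wiring, and the network might settle in a state where the inputs of each neuron are correlated, as networks with symmetric couplings do. The general tools for long times are monotonicity, which inhibition and reset destroy, and contraction, which requires the total influence on a neuron to be small~\cite{GL,ORB}. We prove that the theory holds for exponentially long times under a condition on one synapse at a time. To our knowledge, no such result was known for sparse networks of non-monotone neurons with memory outside the contractive regime.

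We now describe the neurons. Fix a finite set $\cA$ of states and a memory length $r\ge1$. Each neuron has a \emph{type} $\tau$ from a countable set. The type specifies the in-degree $d^+(\tau)$, the out-degree $d^-(\tau)$, and a probability law on instructions. An \emph{instruction} is a pair $(V,f)$ with
$$V\subseteq\{0,1,\dots,d^+(\tau)\}\times\{1,\dots,r\},\qquad f:\cA^V\to\cA .$$
We put $V_j=\{s:(j,s)\in V\}$. Let $\sigma_j(i)$ be the $j$-th input of neuron $i$, and let $\sigma_0(i)=i$. At each time $t\ge1$, each neuron $i$ draws an instruction $(V,f)$ from the law of its type, independently of everything else, and applies
\begin{equation}\label{eq-dyn}
X_i(t)=f\Big(\big(X_{\sigma_j(i)}(t-s)\big)_{(j,s)\in V}\Big).
\end{equation}
The \emph{initial history} is $x=(X_i(t))_{i\le n,\,-r<t\le0}$. Every stochastic rule that depends on the last $r$ steps can be written in this way. Such a representation is called a Kalikow decomposition~\cite{Kalikow,GL}. Since a neuron may read its own past, its state can depend on inputs received arbitrarily long ago.

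\subsection{Notation and definitions}
For each $n$ we are given types $\tau_1,\dots,\tau_n$. We write $d_i^\pm=d^\pm(\tau_i)$ and assume that $\sum_id_i^+=\sum_id_i^-=:m$. The graph $G$ is the directed configuration model: the $m$ incoming half-edges are matched uniformly at random with the $m$ outgoing ones. An event holds w.h.p.\ if its probability tends to one as $n\to\infty$. We write $\PP_x$ and $\EE_x$ for the process (\ref{eq-dyn}) on a fixed graph, started from $x$.

\begin{condition}\label{cond-deg}
There is a probability law $\pi$ on the types such that
\begin{enumerate}
\item $\#\{i:\tau_i=\tau\}/n\to\pi(\tau)$ for every $\tau$;
\item $m/n\to\lambda:=\sum_\tau\pi(\tau)d^+(\tau)=\sum_\tau\pi(\tau)d^-(\tau)\in(0,\infty)$;
\item $\sum_\tau\pi(\tau)d^+(\tau)d^-(\tau)<\infty$.
\end{enumerate}
\end{condition}

\begin{condition}\label{cond-b}
With $\EE_\tau$ denoting expectation over an instruction of type $\tau$, and an empty maximum being zero,
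$$b:=\sup_\tau\Big(\EE_\tau|V_0|+\max_{1\le j\le d^+(\tau)}\EE_\tau|V_j|\Big)<1 .$$
\end{condition}

With a sum in place of the maximum, Condition~\ref{cond-b} is the usual criterion for ergodicity and perfect simulation~\cite{GL,ORB}. Under that criterion the backward genealogy of a state dies out. Under Condition~\ref{cond-b} it dies out along each single directed path, but it may grow exponentially and cover a positive fraction of the graph.

A \emph{past} is an element of $\cA^{\ZZ_{\le0}}$. The past of neuron $i$ at time $t$ is $\bX_i(t)=(X_i(t+s))_{s\le0}$, completed by a fixed letter before time $1-r$. We write $\cP(E)$ for the probability laws on $E$, and $\|\cdot\|$ for the total variation distance. For laws of pasts we put
$$\dist(\mu,\mu')=\sum_{\ell\ge1}2^{-\ell}\|\mu_\ell-\mu'_\ell\|,$$
where $\mu_\ell$ is the law of the last $\ell$ letters. This metric induces the weak topology, which is compact. The empirical laws seen at a random neuron and at a random synapse are
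$$\Phi_n(t)=\frac1n\sum_i\delta_{\bX_i(t)},\qquad \hat\Phi_n(t)=\frac1m\sum_id_i^-\,\delta_{\bX_i(t)} .$$

Give a single neuron of type $\tau$ independent input pasts of law $\mu$, and instructions at all times $t\le0$. Since $\EE_\tau|V_0|<1$, equation (\ref{eq-dyn}) determines its own past almost surely. Call the law of this past $\cT_\tau(\mu)$. It is continuous in $\mu$. Put $\hat\pi(\tau)=d^-(\tau)\pi(\tau)/\lambda$, and
$$\Psi(\mu)=\sum_\tau\pi(\tau)\cT_\tau(\mu),\qquad\hat\Psi(\mu)=\sum_\tau\hat\pi(\tau)\cT_\tau(\mu).$$
The \emph{dynamical mean-field equation} is $\mu=\hat\Psi(\mu)$. We denote its compact set of solutions by $\cS$. Solutions need not be stationary in time.

The \emph{in-tree} of neuron $i$ has root $i$, and its subtrees are the in-trees of $\sigma_1(i),\sigma_2(i),\dots$. A neuron may appear in it several times. Give the vertices at depth $k$ independent pasts of law $\mu$, and give the vertices of smaller depth independent instructions. We denote by $R_i^k(\mu)$ the resulting law of the past of the root.

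\subsection{Statement of results}
Conditions~\ref{cond-deg} and~\ref{cond-b} are assumed everywhere except in Proposition~\ref{prop-sharp}.

\begin{theorem}\label{thm-main}
For every $\epsilon>0$ there are $T<\infty$ and $c>0$ such that w.h.p.\ the graph has the following property. For every initial history $x$ and every $t\ge T$,
$$\PP_x\Big(\inf_{\mu\in\cS}\big[\dist(\hat\Phi_n(t),\mu)+\dist(\Phi_n(t),\Psi(\mu))\big]>\epsilon\Big)\le e^{-2cn}.$$
In particular, with $\PP_x$-probability at least $1-e^{-cn}$, the infimum is at most $\epsilon$ for all $T\le t\le e^{cn}$ simultaneously.
\end{theorem}

The next theorem says that individual neurons remember the initial history only through the law of the population.

\begin{theorem}\label{thm-single}
For every $\epsilon>0$ there are $k$ and $T$ such that w.h.p.\ the following holds. For every initial history $x$ there is $\mu\in\cS$ with $\dist(\EE_x\hat\Phi_n(T),\mu)\le\epsilon$ and
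$$\frac1n\sum_i\dist\big(\Law_x(\bX_i(T)),R_i^k(\mu)\big)\le\epsilon .$$
\end{theorem}

By the Markov property, Theorem~\ref{thm-single} also describes every later time, conditionally on the history $T$ steps earlier. If the mean-field equation has only one solution, there is therefore no spin-glass order.

\begin{corollary}\label{cor-stat}
Suppose that $\cS=\{\mu^*\}$. For every $\epsilon>0$ there is $k$ such that w.h.p.\ every stationary version of the process satisfies, for all $f:\cA\to[0,1]$,
$$\frac1n\sum_i\dist\big(\Law(\bX_i(0)),R_i^k(\mu^*)\big)\le\epsilon,\qquad
\frac1{n^2}\sum_{i,j}\big|\Cov\big(f(X_i(0)),f(X_j(0))\big)\big|\le\epsilon .$$
\end{corollary}

When there are several solutions, the stimulus selects one. Suppose that $x$ is chosen independently of the matching, and that the empirical law of the pairs $(\tau_i,x_i)$ converges to a fixed law. For each fixed $t$, local convergence shows that $\hat\Phi_n(t)$ tends in probability to a law $\mu(t)$. This is the mean-field evolution of the stimulus. Let $\mu^{(u)}$ be the image of $\mu$ under deletion of the last $u$ letters. We call a stationary solution $\mu^*$ \emph{stable} if no other solution emerges from its vicinity: for some $\delta>0$, the only $\mu\in\cS$ with $\dist(\mu^{(u)},\mu^*)\le\delta$ for all $u\ge1$ is $\mu^*$.

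\begin{corollary}\label{cor-track}
In this setting, suppose that $\mu(t)$ converges to a stable solution. For every $\epsilon>0$ there is $c>0$ such that w.h.p.
$$\max_{0\le t\le e^{cn}}\dist(\hat\Phi_n(t),\mu(t))\le\epsilon .$$
\end{corollary}

The constant in Condition~\ref{cond-b} is best possible.

\begin{proposition}\label{prop-sharp}
There is a model satisfying Condition~\ref{cond-deg}, with $b=1$, such that for every fixed $T\ge1$, w.h.p.\ some initial history gives $\dist(\hat\Phi_n(T),\cS)\ge1/100$.
\end{proposition}

Our constants come from a compactness argument and are not explicit. Time is discrete and $r$ is finite throughout. We do not know whether a small amount of noise can replace Condition~\ref{cond-b}. The fault-tolerant automata of G\'acs~\cite{Gacs} suggest that it cannot.

\subsection{Examples}
None of the conditions below involves the synaptic weights or the number of inputs.

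\emph{Leaky neurons with reset and inhibition.} Let $\cA=\{-1,0,1\}$, a spike being recorded with the sign of the neuron that emits it. Let neuron $i$ spike at time $t$ with probability
$$\varphi\Big(\sum_jw_{ij}\sum_{s=1}^{a_i(t)}\kappa^sX_{\sigma_j(i)}(t-s)\Big).$$
Here $\kappa$ is the leak factor, the weights are part of the type, and $a_i(t)$ is the time since the last spike of $i$, truncated at $r$. This is a finite-range version of the model of~\cite{GL}. Suppose that $\varphi$ takes its values in an interval of length $\Lambda$. Then the neuron needs to read anything only with probability $\Lambda$, and Condition~\ref{cond-b} holds if $2r\Lambda<1$. The choice $\varphi=\Lambda\mathbf 1_{[\Omega,\infty)}$ is the quorum rule with leak and repeated firing. The same bound covers any other dependence on the last $r$ steps, such as refractoriness or synaptic depression. If the neuron does not read its own past, $r\Lambda<1$ suffices.

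\emph{Unreliable synapses.} Let $r=1$, and let the state contain any finite set of internal variables. With probability $\delta>0$ the neuron is reset and reads nothing. Otherwise it reads its own state, and each synapse transmits with probability $p$. Then $b\le(1-\delta)(1+p)$, so $p\le\delta$ suffices.

\emph{Noisy rules with random updating.} Let a neuron update with probability $u>0$ and keep its state otherwise. At an update, let it apply an arbitrary function of its inputs, except that with probability $\delta>0$ it ignores them. Then $b\le1-u\delta<1$.

\emph{Several phases.} Let all in-degrees equal $d$, and let $r\Lambda<1$. Let a neuron spike with probability $\Lambda$ if it has received at least $dr\Lambda/2$ spikes in the last $r$ steps, and stay silent otherwise. Silence is a solution. For large $d$, Chebyshev's inequality shows that $\hat\Psi$ preserves the convex set of laws whose spike probability is at least $3\Lambda/4$ at all times. Schauder's theorem gives a second solution in that set.

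\subsection{Organization of the paper}
We have to show that the inputs of a typical neuron are nearly independent. Section~\ref{sec-prelim} studies the process on a tree and proves an entropy inequality. For any random labelling of the neurons, this inequality bounds the dependence between the input trees by the cost of predicting the label of a neuron from the labels upstream.

Section~\ref{sec-proof} uses the inequality twice. Applied to the initial history, it gives a finite bound, from which we deduce that the laws of the neurons are recurrent in time. We then apply it to artificial labels, namely independent samples from finite-dimensional marginals of these laws. Because of memory, no finite family of marginals satisfies a closed equation. We construct a growing family that closes up to summable errors. Together with recurrence, this makes the total cost arbitrarily small. Section~\ref{sec-cor} proves the corollaries and Proposition~\ref{prop-sharp}.

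\section{Preliminaries}\label{sec-prelim}
\subsection{The process on the tree}
We consider ordered trees with root $o$ in which each vertex $v$ has a type $\tau_v$ and has $d^+(\tau_v)$ children, its inputs. The depth of $v$ is $|v|$. Let $\TT$ be the space of such trees with a history $x_v\in\cA^r$ at every vertex, under the topology of local convergence. For $\omega\in\TT$, the subtree rooted at $v$ is $\omega_v$. A function is \emph{local} if it depends on a bounded number of levels. Local functions are continuous.

In the \emph{Galton--Watson tree}, the type of the root has law $\pi$ and all other types are independent with law $\hat\pi$. In its \emph{biased} version the root also has law $\hat\pi$. Let $Z_k$ be the number of vertices of depth at most $k$. By Condition~\ref{cond-deg} there is $K\ge2$ such that $\EE Z_k\le K^k$ for all $k$, in both versions.

\begin{lemma}\label{lem-local}
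The empirical law of the typed in-trees of $G$ converges in probability to the Galton--Watson law. For each $k$, the fraction of pairs $(i,j)$ for which some neuron appears twice in the first $k$ levels of the two in-trees, taken together, tends to zero in probability.
\end{lemma}
\begin{proof}
By Scheff\'e's lemma, the type of the owner of a uniform outgoing half-edge converges in total variation to $\hat\pi$. In particular the out-degrees are uniformly integrable, and $\max_id_i^-=o(n)$. Explore the in-trees of two uniform neurons, one half-edge at a time. During any bounded number of steps, each step finds a new neuron w.h.p., and its type has conditional law $\hat\pi+o(1)$. The two truncated trees therefore converge to independent Galton--Watson trees, without repetition. Chebyshev's and Markov's inequalities give the two claims.
\end{proof}

We run (\ref{eq-dyn}) on a tree $\omega\in\TT$, with independent instructions at all vertices. Given $\omega$, the trajectories in disjoint subtrees are independent. Let $\Theta_t(\omega)$ be the law of $\bX_o(t)$. For a finite set $S$ of positive times, let $\theta_S(\omega)\in\cP(\cA^S)$ be the law of $X_o(S)=(X_o(t))_{t\in S}$. These are local functions of $\omega$. We identify $\cA^S$ with $\cA^{t+S}$ in the obvious way.

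\subsection{The genealogy}
Fix $\omega$, and attach an instruction to every point $(v,t)$ with $t\in\ZZ$. Draw an arrow from $(v,t)$ to each point that its instruction reads. For a finite $S\subset\ZZ$, let $\cC(S)$ be the set of points reachable from $\{o\}\times S$. For $v\ne o$, let $S_v$ be the set of times $t$ such that $(v,t)$ receives an arrow from a point of $\cC(S)$ at the parent of $v$. The set $S_v$ is determined by the instructions at the strict ancestors of $v$. Let $N_v$ be the number of points of $\cC(S)$ on the path from $o$ to $v$, both ends included.

Condition~\ref{cond-b} enters the proofs only through the following lemma.

\begin{lemma}\label{lem-path}
Let $\gamma=(1-b)^2/(2r^2)$. For all $\omega$, $S$, $v$ and $y\ge0$, we have $\PP(N_v\ge y)\le e^{|S|-\gamma y}$.
\end{lemma}
\begin{proof}
The points counted by $N_v$ are reached by arrows that stay on the path. Process them one at a time. Each has a fresh instruction, and adds at most $\xi=|V_0|+|V_j|$ points to the waiting list, where $j$ is the input that continues the path. At $v$ itself, $\xi=|V_0|$. We have $0\le\xi\le2r$ and $\EE\xi\le b$. With $a=(1-b)/r^2\le1$, Hoeffding's lemma gives
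$$\EE e^{a(\xi-1)}\le e^{-a(1-b)+a^2r^2/2}=e^{-\gamma}.$$
Hence $\exp(a\,\#\text{waiting}+\gamma\,\#\text{processed})$ is a supermartingale. By Fatou's lemma, $\EE e^{\gamma N_v}\le e^{|S|}$.
\end{proof}

The next lemma is a non-adaptive relative of the revealment bound of Schramm and Steif~\cite{SS}. It is the reason why a maximum can replace a sum.

\begin{lemma}\label{lem-reveal}
Let $Y=(Y_v)$ be finitely many independent random variables, and let $\xi$ be independent of $Y$. Suppose that $F(\xi,Y)\in[0,1]$ depends on $Y$ only through $(Y_v)_{v\in U(\xi)}$, and that $\PP(v\in U(\xi))\le\delta$ for every $v$. Then $\Var(\EE[F\mid Y])\le\delta$.
\end{lemma}
\begin{proof}
For fixed $\xi$, let $F=\sum_WF_W$ be the orthogonal Hoeffding--Efron--Stein decomposition in the variables $Y$~\cite{ES}. The component $F_W$ vanishes unless $W\subseteq U(\xi)$. For $W\ne\emptyset$, the Cauchy--Schwarz inequality gives $(\EE_\xi F_W)^2\le\delta\,\EE_\xi F_W^2$. The functions $\EE_\xi F_W$ are the components of $\EE[F\mid Y]$. Integrate over $Y$ and sum over $W\ne\emptyset$.
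\end{proof}

We call the typed tree formed by the vertices of depth less than $k$ the \emph{$k$-top}.

\begin{lemma}\label{lem-trunc}
Let $k\ge1$ and $0<g\le\min S$. Let $\xi$ consist of the instructions in the $k$-top at times greater than $\min S-g$. Let $Y=(Y_v)_{|v|=k}$ be the trajectories at depth $k$, restricted to the times in $(\min S-g,\max S]$. There is a function $F(\xi,Y)\in\cA^S$, determined by the $k$-top, with the following properties.
\begin{enumerate}
\item $\PP(X_o(S)\ne F(\xi,Y))\le Z_ke^{|S|-\gamma g/r}$.
\item If the $Y_v$ are replaced by any independent trajectories, independent of $\xi$, then $\Var(\PP(F=a\mid Y))\le e^{|S|-\gamma k}$ for every $a\in\cA^S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow the arrows from $\{o\}\times S$ until they reach depth $k$. If an arrow reaches a time at most $\min S-g$, stop and let $F$ be a fixed word. Otherwise let $F$ be the result of applying the instructions. A stop at $v$ forces $N_v\ge g/r$, so the first claim follows from Lemma~\ref{lem-path} and a union bound. The trajectory $Y_v$ is read only if $N_v\ge k$. The second claim follows from Lemmas~\ref{lem-path} and~\ref{lem-reveal}.
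\end{proof}

The same construction applies when the vertices at depth $k$ are given infinite pasts, as in the definitions of $\cT_\tau$ and $R^k_i$.

\begin{lemma}\label{lem-mix}
Fix an integer $h$. For each $g\ge1$ there is a function $\chi_g$ of the typed tree with the following property. Let $S$ be a set of at most $h$ positive times, and cut it into blocks $S^1,S^2,\dots$ wherever two consecutive elements differ by more than $g$. Then
$$\Big\|\theta_S(\omega)-\bigotimes_l\theta_{S^l}(\omega)\Big\|\le\chi_g(\omega).$$
For the biased Galton--Watson tree, $\EE\chi_g\le Ce^{-cg}$, where $C,c>0$ do not depend on $g$.
\end{lemma}
\begin{proof}
Let $S''$ be the last block, and suppose that $S'=S\setminus S''$ is not empty. Apply Lemma~\ref{lem-trunc} to $S''$. The word $X_o(S')$ is a function of the full trajectories at depth $k$ and of instructions in the $k$-top that do not belong to $\xi$. Given those trajectories, it is independent of $F$. Hence, for all words $a'$ and $a''$,
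$$\big|\Cov\big(\mathbf 1\{X_o(S')=a'\},\mathbf 1\{X_o(S'')=a''\}\big)\big|\le Z_ke^{h-\gamma g/r}+e^{(h-\gamma k)/2}.$$
Sum over the words and remove the blocks one by one. This shows that we can take for $\chi_g$ the right-hand side multiplied by $h|\cA|^h$. Finally choose $k=\lceil\gamma g/(2r\log K)\rceil$.
\end{proof}

\subsection{An entropy inequality}
The inequality in this subsection is obtained by a first moment computation. It is a directed version, for randomized labels, of the entropy inequalities of Bowen~\cite{Bowen} and of Backhausz and Szegedy~\cite{BS}. We write $H$ for entropy and $\KL$ for relative entropy.

Let $\nu$ be a law on $\TT$ under which the types form a Galton--Watson tree. The histories may be correlated in any way. Let $\hat\nu$ be $\nu$ weighted by $d^-(\tau_o)/\lambda$. Let $\cY$ be a finite set, and let $p:\TT\to\cP(\cY)$ be local. Given $\omega$, draw independent labels $y_v$ with laws $p(\omega_v)$. Let $\zeta$ be the typed tree that carries these labels in place of the histories.

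Let $\zeta^{[k]}$ be $\zeta$ with the labels at depth less than $k$ erased, and let $\nu_k^p$ be its law when $\omega$ has law $\nu$. We compare $\nu_k^p$ with the following law $\Pi_k^p$. Under $\Pi_k^p$ the $k$-top is Galton--Watson. Given the $k$-top, the labelled subtrees at depth $k$ are independent, and each has the law of $\zeta$ under $\hat\nu$.

We call $\nu$ \emph{admissible} if
\begin{equation}\label{eq-ent}
\KL(\nu_1^p\mid\Pi_1^p)\le\EE\,\KL\big(p(\omega)\mid Q(\zeta^{[1]})\big)
\end{equation}
for all $\cY$, all local $p$, and all measurable $Q$ with values in $\cP(\cY)$ whose entries are bounded away from zero. We call $Q$ a \emph{predictor}, and the right-hand side of (\ref{eq-ent}) its \emph{cost}.

It is enough to test (\ref{eq-ent}) on a countable family. Fix a finite set $J$ of types. Define truncations by $\langle\zeta\rangle_0=y_o$ and
$$\langle\zeta\rangle_{D+1}=
\begin{cases}
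(y_o,\tau_o,\langle\zeta_1\rangle_D,\langle\zeta_2\rangle_D,\dots)&\text{if }\tau_o\in J,\\
y_o&\text{otherwise,}
\end{cases}$$
where $\zeta_1,\zeta_2,\dots$ are the subtrees of the root. For given $D$ and $J$, the truncation takes its values in a finite set $\cK$. Call a function of $\zeta^{[1]}$ \emph{simple} if it has rational values, is constant on $\{\tau_o\notin J\}$, and depends only on $\tau_o$ and the $\langle\zeta_j\rangle_D$, for some $D$ and $J$. Simple functions generate the Borel $\sigma$-field. By the variational formula for relative entropy and bounded approximation, (\ref{eq-ent}) is equivalent to
\begin{equation}\label{eq-var}
\int\phi\,d\nu_1^p-\log\int e^\phi\,d\Pi_1^p\le\EE\,\KL\big(p(\omega)\mid Q(\zeta^{[1]})\big)
\end{equation}
for all simple $\phi$ and all simple predictors $Q$. Both sides of (\ref{eq-var}) are continuous in $\nu$, because the law of the types is fixed. The laws under consideration are also tight. Hence \emph{the set of admissible laws is compact}.

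Now fix $\cY$, $\phi$ and $Q$, simple with the same $D$ and $J$. For $y\in\cY^n$, let $\zeta^i$ be the in-tree of $i$ in $G$, labelled by $y$. Let $\beta_y=m^{-1}\sum_id_i^-\delta_{\langle\zeta^i\rangle_D}\in\cP(\cK)$. For $\beta\in\cP(\cK)$, let $\psi_\tau(\beta)$ be the logarithm of the mean of $e^\phi$ when the root has type $\tau$ and the truncations of its subtrees are independent with law $\beta$. Put
$$W=\sum_{y\in\cY^n}\prod_{i=1}^nQ(\zeta^{i,[1]})(y_i)\,\exp\big(\phi(\zeta^{i,[1]})-\psi_{\tau_i}(\beta_y)\big).$$

\begin{lemma}\label{lem-count}
$\EE W\le(m+1)^{2|\cK|}$.
\end{lemma}
\begin{proof}
Let $z=(z_e)$ assign an element of $\cK$ to every incoming half-edge $e$. The truncation of a tree is a function of the label and type of its root and of the truncations of its subtrees. Apply this function to $y_i$, $\tau_i$ and the values of $z$ at $i$, and call the result $\kappa_i(y,z)$. Let $\beta_{y,z}=m^{-1}\sum_id_i^-\delta_{\kappa_i(y,z)}$. Let $E(y,z)$ be the event that each $e$ is matched to a neuron $i$ with $\kappa_i(y,z)=z_e$. For every graph and every $y$, this event occurs when $z$ lists the true truncations, and then $\beta_{y,z}=\beta_y$.

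The event $E(y,z)$ is empty unless $z$ has empirical law $\beta=\beta_{y,z}$. In that case the usual bound on multinomial coefficients gives
\begin{equation}\label{eq-match}
\PP(E(y,z))=\frac{\prod_{\kappa\in\cK}(m\beta(\kappa))!}{m!}\le(m+1)^{|\cK|}\prod_e\beta(z_e).
\end{equation}
There are at most $(m+1)^{|\cK|}$ possible laws $\beta$. Write $Q_i(z)$ and $\phi_i(z)$ for the values of $Q$ and $\phi$ at neuron $i$. Summing over all possible $\beta$, we obtain
$$\EE W\le(m+1)^{|\cK|}\sum_\beta\sum_z\prod_e\beta(z_e)\prod_ie^{\phi_i(z)-\psi_{\tau_i}(\beta)}\sum_y\prod_iQ_i(z)(y_i).$$
The sum over $y$ equals one. The sum over $z$ then factorizes over the neurons, and it equals one by the definition of $\psi$.
\end{proof}

Call a deterministic sequence of graphs, indexed by a subsequence of the integers, \emph{regular} if it satisfies two requirements. The two limits in Lemma~\ref{lem-local} hold, and for each of the countably many choices of $(\cY,\phi,Q)$ we have $\log W\le\sqrt n$ eventually. By Lemmas~\ref{lem-local} and~\ref{lem-count}, every subsequence of our random graphs has a further subsequence that is almost surely regular. Consequently, a property that holds eventually along every regular sequence holds w.h.p.

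Let $\omega^i\in\TT$ be the in-tree of $i$ with the histories given by $x$, and put $\nu_{G,x}=n^{-1}\sum_i\delta_{\omega^i}$.

\begin{lemma}\label{lem-adm}
Along a regular sequence, and for arbitrary initial histories, the laws $\nu_{G,x}$ are tight and all their limit points are admissible. If $\nu_{G,x}\to\nu$, then $m^{-1}\sum_id_i^-\delta_{\omega^i}\to\hat\nu$.
\end{lemma}
\begin{proof}
Tightness holds because the typed trees converge and $\cA^r$ is finite. The last assertion follows from the uniform integrability of the out-degrees.

Suppose that $\nu_{G,x}\to\nu$, and fix $p$, $\phi$ and $Q$ as in (\ref{eq-var}). Draw independent labels $y_i$ with laws $p(\omega^i)$. Jensen's inequality gives
\begin{equation}\label{eq-gibbs}
\log W\ge\sum_i\EE\Big[\phi(\zeta^{i,[1]})-\psi_{\tau_i}(\beta_y)+\log Q(\zeta^{i,[1]})(y_i)+H(p(\omega^i))\Big],
\end{equation}
where the expectation is over the labels. All the terms are bounded. For all but $o(n)$ neurons $i$, no neuron is repeated in $\omega^i$ up to depth $D+1$. The labels on that part of the tree are then distributed as in the definition of $\zeta$. For all but $o(n^2)$ pairs, the two truncations are independent. Hence $\beta_y$ converges in probability to the law $\beta$ of $\langle\zeta\rangle_D$ under $\hat\nu$. Dividing (\ref{eq-gibbs}) by $n$ and passing to the limit, we get
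$$\int\phi\,d\nu_1^p-\sum_\tau\pi(\tau)\psi_\tau(\beta)\le\EE\,\KL\big(p(\omega)\mid Q(\zeta^{[1]})\big).$$
By concavity of the logarithm, $\sum_\tau\pi(\tau)\psi_\tau(\beta)\le\log\int e^\phi d\Pi_1^p$. This proves (\ref{eq-var}).
\end{proof}

When the label of a vertex is its history, that is, when $p(\omega)=\delta_{x_o}$, we drop $p$ from the notation.

\begin{lemma}\label{lem-depth}
Let $\nu$ be admissible and let $k\ge1$.
\begin{enumerate}
\item The law $\nu_k$ is absolutely continuous with respect to $\Pi_k$.
\item For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, $k$ and $\pi$, with the following property. If $p$ has a predictor of cost at most $\delta$, then $\|\nu_k^p-\Pi_k^p\|\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use hats for laws weighted by $d^-(\tau_o)/\lambda$. Erase the labels at depths $1,\dots,k$. This maps $\nu_1^p$ to $\nu_{k+1}^p$. It maps $\Pi_1^p$ to the law under which the subtrees of the root are independent with law $\hat\nu_k^p$. Replacing $\hat\nu_k^p$ by $\hat\Pi_k^p$ in the latter gives $\Pi_{k+1}^p$.

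For the first claim, (\ref{eq-ent}) with uniform $Q$ gives $\KL(\nu_1\mid\Pi_1)\le r\log|\cA|$. So $\nu_1\ll\Pi_1$. If $\nu_k\ll\Pi_k$, then $\hat\nu_k\ll\hat\Pi_k$, and the preceding paragraph gives $\nu_{k+1}\ll\Pi_{k+1}$.

For the second claim, put $a_k=\|\nu_k^p-\Pi_k^p\|$ and $\hat a_k=\|\hat\nu_k^p-\hat\Pi_k^p\|$. Pinsker's inequality gives $a_1\le\sqrt{\delta/2}$. For every $M$ we have $\hat a_k\le Ma_k/\lambda+\hat\pi(d^->M)$. The first paragraph gives $a_{k+1}\le a_1+\lambda\hat a_k$. The claim follows by induction.
\end{proof}

\section{Proof of Theorems~\ref{thm-main} and~\ref{thm-single}}\label{sec-proof}
We begin with the compactness property that provides recurrence in time.

\begin{lemma}\label{lem-compact}
Let $\nu$ be admissible, and let $S$ be a finite set of positive times. Then the family $(\theta_{t+S})_{t\ge0}$ is relatively compact in $L^1(\nu)$.
\end{lemma}
\begin{proof}
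Let $\epsilon>0$, and choose $k$ with $|\cA|^{|S|}e^{(|S|-\gamma k)/2}\le\epsilon$. Apply Lemma~\ref{lem-trunc} to the set $t+S$, with $g=t$. Let $\vartheta_t(\omega)$ be the law of $F$. It depends only on the $k$-top and on the subtrees at depth $k$. For all large $t$,
$$\EE_\nu\|\theta_{t+S}-\vartheta_t\|\le K^ke^{|S|-\gamma t/r}\le\epsilon .$$

By Lemma~\ref{lem-depth}, $\nu_k$ has a density with respect to $\Pi_k$. The law $\Pi_k$ is a countable mixture of product measures. We can therefore find a probability law $\Pi'$, with $\|\nu_k-\Pi'\|\le\epsilon$, whose density has the following form. It vanishes outside finitely many $k$-tops, and it depends on each subtree at depth $k$ only through the cell containing that subtree in a fixed finite partition of $\TT$. These $k$-tops and cells generate a finite $\sigma$-field $\mathcal G$, which does not depend on $t$.

Under $\Pi'$ and conditionally on $\mathcal G$, the subtrees at depth $k$ are independent. So are the trajectories $Y_v$ of their roots. Moreover, $\vartheta_t(a)$ is the conditional expectation of $\PP(F=a\mid Y)$ given the subtrees. By Lemma~\ref{lem-trunc} and Jensen's inequality, its conditional variance given $\mathcal G$ is at most $e^{|S|-\gamma k}$. Thus $\bar\vartheta_t=\EE_{\Pi'}[\vartheta_t\mid\mathcal G]$ satisfies $\EE_{\Pi'}\|\vartheta_t-\bar\vartheta_t\|\le\epsilon$. On null atoms we let $\bar\vartheta_t$ be a fixed law.

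It follows that $\EE_\nu\|\theta_{t+S}-\bar\vartheta_t\|\le3\epsilon$ for all large $t$. The functions $\bar\vartheta_t$ form a bounded subset of a finite-dimensional space. Hence the family is totally bounded.
\end{proof}

We now define the artificial labels. Fix an integer $h$ so large that
\begin{equation}\label{eq-h}
Ke^{-\gamma h/2}\le1/2 .
\end{equation}
For an integer $u\ge16h^2$, let $\cF_u$ be the family of sets $S\subset\ZZ$ such that $\max S=u$, $|S|\le h$, and consecutive elements of $S$ differ by at most $\sqrt u$. These sets lie in $[3u/4,u]$, and $|\cF_u|\le u^h$.

Take integers $t_0\ge0$, $u_0\ge16h^2$ and $U\ge2u_0$, and put
\begin{equation}\label{eq-label}
p(\omega)=\bigotimes_{u=u_0}^U\ \bigotimes_{S\in\cF_u}\theta_{t_0+S}(\omega).
\end{equation}
Thus the label of $v$ is a list of independent samples $y_v(S)$, with laws $\theta_{t_0+S}(\omega_v)$. The next lemma says that the late entries of $p(\omega)$ can be recovered very accurately from the labels upstream.

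\begin{lemma}\label{lem-predict}
Let the types of $\omega$ form a Galton--Watson tree. For $2u_0\le u\le U$ and $S\in\cF_u$, there is a function $\tilde\theta_S$ of $\zeta^{[1]}$, with values in $\cP(\cA^S)$, such that
$$\EE\|\tilde\theta_S-\theta_{t_0+S}(\omega)\|\le Cu^{-2h-4}.$$
The constant $C$ depends only on $h$ and on the model.
\end{lemma}
\begin{proof}
We measure time from $t_0$. Let $L=\lceil(4h+8)\gamma^{-1}\log u\rceil$, so that $K^L$ is at most polynomial in $u$. Fix $\omega$ and consider the genealogy $\cC(S)$.

\emph{A stopping rule.} Declare the root \emph{expanded}. Declare a child $v$ of an expanded vertex expanded if $|v|<L$ or $|S_v|>h$, and \emph{terminal} otherwise. A terminal vertex has $|v|\ge L$ and $|S_v|\le h$. Say that a vertex is \emph{reached} if it is expanded or terminal.

If $v$ is reached and $|v|=k>L$, then its ancestors $w$ at depths $L,\dots,k-1$ all have $|S_w|>h$. Hence $N_v\ge h(k-L)$. By Lemma~\ref{lem-path}, a vertex at depth $k$ is reached with probability at most $q_k=e^{h-\gamma h(k-L)_+}$. By (\ref{eq-h}),
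\begin{equation}\label{eq-sum}
\sum_{k\ge0}K^k\big(q_k+\sqrt{q_k}\big)\le CK^L .
\end{equation}

Let $B$ be the event that an arrow leaving a point of $\cC(S)$ at an expanded vertex arrives at a time less than $u/2$. On $B$, some reached vertex has $N_v\ge u/(4r)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem-path} give
\begin{equation}\label{eq-B}
\PP(B\mid\omega)\le e^{h/2-\gamma u/(8r)}\sum_v\sqrt{q_{|v|}} .
\end{equation}
Outside $B$ only finitely many vertices are reached, because each arrow goes back in time. The word $X_o(S)$ is then a function of the instructions at the expanded vertices and of the words $X_v(S_v)$ at the terminal ones.

Whether the set of expanded vertices equals a given set is determined by the instructions at the vertices of that set. So are the event $B$ and the sets $S_v$ at the terminal vertices. The subtrees of the terminal vertices are disjoint and contain no expanded vertex. Conditionally on the expanded vertices and their instructions, and outside $B$, the words $X_v(S_v)$ are therefore independent, with laws $\theta_{t_0+S_v}(\omega_v)$.

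\emph{The estimator.} Carry out this exploration with instructions $\xi$ that are independent of the labels. Outside $B$, cut the set $S_v$ of each terminal vertex into blocks at the gaps larger than $g=\sqrt{u/2}$. A block $S'$ has its maximum $u'$ in $[u/2,u)$, and its gaps are at most $\sqrt{u'}$. So $S'\in\cF_{u'}$ with $u_0\le u'\le U$, and the label of $v$ contains a sample $y_v(S')$. Use these samples in place of $X_v(S_v)$, and call the resulting word at the root $\tilde X$. On $B$, let $\tilde X$ be a fixed word.

Let $\tilde\theta_S$ be the law of $\tilde X$ when only $\xi$ is averaged. It depends only on the types and on the labels at depth at least $L\ge1$. It is thus a function of $\zeta^{[1]}$.

\emph{The bias.} By Lemma~\ref{lem-mix},
$$\big\|\EE[\tilde\theta_S\mid\omega]-\theta_{t_0+S}(\omega)\big\|\le\PP(B\mid\omega)+\sum_{v\ne o}q_{|v|}\chi_g(\omega_v).$$
The right-hand side depends only on the types. Given the $k$-top, the typed subtrees at depth $k$ are biased Galton--Watson trees. By (\ref{eq-sum}) and (\ref{eq-B}), the mean of the right-hand side is at most $CK^Le^{-c\sqrt u}$. This decreases faster than any power of $u$.

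\emph{The variance.} Given $\omega$, the labels of distinct vertices are independent. The label of $v$ is used only if $|v|\ge L$ and $S_v\ne\emptyset$. This event depends only on $\xi$, and its probability is at most $e^{h-\gamma L}$. By Lemma~\ref{lem-reveal},
$$\EE\big\|\tilde\theta_S-\EE[\tilde\theta_S\mid\omega]\big\|\le|\cA|^he^{(h-\gamma L)/2}\le Cu^{-2h-4}.$$
Adding the two bounds proves the lemma.
\end{proof}

We can now prove that the inputs become independent. Draw $\omega$ from $\nu$ and run the process. Put
$$\alpha_t^\nu=\int\Theta_t\,d\nu,\qquad\hat\alpha_t^\nu=\int\Theta_t\,d\hat\nu .$$
Consider the joint law of the $k$-top and of the last $\ell$ letters of the pasts $\bX_v(t)$, $|v|=k$. Let $\Delta_t^{k,\ell}(\nu)$ be its total variation distance from the law obtained when, given the $k$-top, these pasts are independent with law $\hat\alpha_t^\nu$.

\begin{proposition}\label{prop-indep}
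For all $k$ and $\ell$, we have $\Delta_t^{k,\ell}(\nu)\to0$ as $t\to\infty$, uniformly over admissible $\nu$.
\end{proposition}
\begin{proof}
Let $\epsilon>0$, and take $\delta$ from Lemma~\ref{lem-depth}. Fix $h\ge\ell$ satisfying (\ref{eq-h}). We look for a predictor of cost at most $\delta$ for the labels (\ref{eq-label}).

We first convert estimates into predictors. Let $\theta$ and $\tilde\theta$ be random laws on a set of size $N$, with $\EE\|\theta-\tilde\theta\|\le\eta$, where $0<\eta\le1$. Let $Q$ be the mixture of $\tilde\theta$ and the uniform law, the latter with weight $\sqrt\eta$. Bounding relative entropy by the chi-square distance, we get
\begin{equation}\label{eq-smooth}
\EE\,\KL(\theta\mid Q)\le\frac{2N}{\sqrt\eta}\,\EE\big(\|\theta-\tilde\theta\|+\sqrt\eta\big)^2\le8N\sqrt\eta .
\end{equation}
We use a product predictor with one factor of this form for each $S$. Its cost is the sum of the costs of the factors.

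For $S\in\cF_u$ with $u\ge2u_0$ we use $\tilde\theta_S$. By Lemma~\ref{lem-predict} and (\ref{eq-smooth}), the total cost of these factors is at most
$$C\sum_{u\ge2u_0}u^h\,u^{-h-2}\le C/u_0 .$$
Fix $u_0$ so that this is at most $\delta/2$. This choice does not depend on $\nu$, $t_0$ or $U$.

There remains the finite family $\cF=\bigcup_{u_0\le u<2u_0}\cF_u$. Let $D\ge u_0$ and $U\ge2u_0+D$. If $S\in\cF_u$, then $S+D\in\cF_{u+D}$. For $S\in\cF$ we may therefore use the estimator $\tilde\theta_{S+D}$. Its mean error is at most
$$\EE_\nu\|\theta_{t_0+S}-\theta_{t_0+D+S}\|+CD^{-2h-4}.$$
By (\ref{eq-smooth}), there are $\eta>0$ and $D_0\ge u_0$ such that these factors cost at most $\delta/2$ in total whenever $D\ge D_0$ and
\begin{equation}\label{eq-rec}
\sum_{S\in\cF}\EE_\nu\|\theta_{t_0+S}-\theta_{t_0+D+S}\|<\eta .
\end{equation}

By Lemma~\ref{lem-compact}, the sequence $t\mapsto(\theta_{t+S})_{S\in\cF}$ has a convergent subsequence in $L^1(\nu)$. So every admissible $\nu$ satisfies (\ref{eq-rec}) for some $t_0$ and some $D\ge D_0$. For fixed $t_0$ and $D$, condition (\ref{eq-rec}) is open in $\nu$, since the integrands are bounded and local. The admissible laws form a compact set, so finitely many pairs $(t_0,D)$ suffice for all of them. Let $T$ be the largest value of $t_0+2u_0+D$ among these pairs.

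Now let $\nu$ be admissible and let $t\ge T$. Choose one of these pairs for which (\ref{eq-rec}) holds, and put $U=t-t_0$. The cost is at most $\delta$, and so $\|\nu_k^p-\Pi_k^p\|\le\epsilon$. The interval $I=\{U-\ell+1,\dots,U\}$ belongs to $\cF_U$. Given $\omega$, the samples $(y_v(I))_{|v|=k}$ have the same joint law as the words $(X_v(t_0+I))_{|v|=k}$. Keeping only the $k$-top and these samples, we obtain $\Delta_t^{k,\ell}(\nu)\le\epsilon$.
\end{proof}

Let $R^k(\omega,\mu)$ be defined for a tree $\omega$ in the same way as $R_i^k(\mu)$. Put
$$e_{k,t}(\nu)=\inf_{\mu\in\cS}\Big[\dist(\hat\alpha_t^\nu,\mu)+\dist(\alpha_t^\nu,\Psi(\mu))+\EE_\nu\dist\big(\Theta_t(\omega),R^k(\omega,\mu)\big)\Big].$$

\begin{lemma}\label{lem-limit}
With the supremum taken over admissible laws,
$$\lim_{k\to\infty}\limsup_{t\to\infty}\sup_\nu e_{k,t}(\nu)=0 .$$
\end{lemma}
\begin{proof}
Take any sequence of times $t\to\infty$ and admissible laws $\nu=\nu(t)$. Pass to a subsequence along which $\hat\alpha_t^\nu\to\mu$ and $\alpha_t^\nu\to\alpha$. Fix integers $k$, $\ell$ and $g$. Apply Lemma~\ref{lem-trunc} to $S=\{t-\ell+1,\dots,t\}$. Up to a shift of time, the function $F$ does not depend on $t$. By Proposition~\ref{prop-indep}, the joint law of the $k$-top and $Y$ converges in total variation. In the limit, the $Y_v$ are independent final segments of pasts of law $\mu$.

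Take $k=1$ first. Use the first part of Lemma~\ref{lem-trunc} both for the process and for the definition of $\cT_\tau(\mu)$. It gives $\|\alpha_\ell-\Psi(\mu)_\ell\|\le2Ke^{\ell-\gamma g/r}$. Convergence in total variation is preserved by the integrable weight $d^-(\tau_o)/\lambda$, so $\|\mu_\ell-\hat\Psi(\mu)_\ell\|$ satisfies the same bound. Letting $g\to\infty$, we get $\mu\in\cS$ and $\alpha=\Psi(\mu)$.

For general $k$, let $\Gamma$ be the law of $F$ given the $k$-top and $Y$. Let $\bar\Gamma$ be its conditional mean given the $k$-top, under the limit law. The second part of Lemma~\ref{lem-trunc} gives
$$\limsup_{t\to\infty}\EE\|\Gamma-\bar\Gamma\|\le|\cA|^\ell e^{(\ell-\gamma k)/2}.$$
By Jensen's inequality, the same bound holds with $\EE[\Gamma\mid\omega]$ in place of $\Gamma$. The laws $\EE[\Gamma\mid\omega]$ and $\bar\Gamma$ are within $Z_ke^{\ell-\gamma g/r}$ of $\Theta_t(\omega)_\ell$ and $R^k(\omega,\mu)_\ell$, respectively. Let $g\to\infty$ and sum over $\ell$. We obtain
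$$\limsup_{t\to\infty}e_{k,t}(\nu)\le\sum_{\ell\ge1}2^{-\ell}\min\big(1,|\cA|^\ell e^{(\ell-\gamma k)/2}\big).$$
The right-hand side tends to zero as $k\to\infty$.
\end{proof}

We return to the finite graph. Given $\epsilon>0$, choose $k$ and $T$ such that $2^{-T}\le\epsilon/16$ and $e_{k,T}(\nu)<\epsilon/4$ for all admissible $\nu$.

Consider a regular sequence of graphs with arbitrary initial histories. By Lemma~\ref{lem-adm}, every subsequence has a further subsequence along which $\nu_{G,x}$ converges to an admissible law $\nu$. Choose $\mu\in\cS$ for which the bracket defining $e_{k,T}(\nu)$ is less than $\epsilon/4$. If no neuron is repeated in $\omega^i$ up to depth $T$, then $\Law_x(\bX_i(T))=\Theta_T(\omega^i)$. This covers all but $o(n)$ neurons, and the exceptions own $o(n)$ outgoing half-edges. The functions $\Theta_T$ and $R^k(\cdot,\mu)$ are local. Hence, eventually along the subsequence,
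\begin{multline}\label{eq-mean}
\dist(\EE_x\hat\Phi_n(T),\mu)+\dist(\EE_x\Phi_n(T),\Psi(\mu))\\
+\frac1n\sum_i\dist\big(\Law_x(\bX_i(T)),R_i^k(\mu)\big)<\frac\epsilon4 .
\end{multline}
The histories were arbitrary. So w.h.p., for every $x$ there is $\mu\in\cS$ satisfying (\ref{eq-mean}). This proves Theorem~\ref{thm-single}.

For Theorem~\ref{thm-main} we also need concentration. Let $\eta>0$. For a finite set $J$ of types, let $I$ be the set of neurons whose in-tree has only types in $J$ up to depth $T$. By Lemma~\ref{lem-local} and uniform integrability, we can choose $J$ so that w.h.p.\ the complement of $I$ has mass at most $\eta$, both for the weights $1/n$ and for the weights $d_i^-/m$.

The out-degrees of the types in $J$ are bounded. Hence the instructions of a given neuron affect $\bX_i(T)$ for a bounded number of $i\in I$. Changing these instructions changes the contribution of $I$ to $\Phi_n(T)$ and to $\hat\Phi_n(T)$ by $O(1/n)$, uniformly in $x$. Apply the bounded differences inequality to the frequency of each word of length $T$. For small $\eta$, this gives a constant $c>0$ such that w.h.p., for all $x$,
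$$\PP_x\Big(\dist(\hat\Phi_n(T),\EE_x\hat\Phi_n(T))+\dist(\Phi_n(T),\EE_x\Phi_n(T))>\frac\epsilon2\Big)\le e^{-2cn}.$$

Finally let $t\ge T$. Condition on the process up to time $t-T$, and apply this bound and (\ref{eq-mean}) to the history at that time. Restarting the process does not change the last $T$ letters of the pasts. It therefore changes each of the two distances by at most $2^{-T}$. The total error is less than $\epsilon$, which proves the first assertion of Theorem~\ref{thm-main}. The second follows by a union bound over $t$. \qed

\section{Proof of the corollaries and of Proposition~\ref{prop-sharp}}\label{sec-cor}

\begin{proof}[Proof of Corollary~\ref{cor-stat}]
Apply Theorem~\ref{thm-single} with $\epsilon/4$. As in its proof, we may assume that $2^{-T}\le\epsilon/4$. Draw $x$ from the stationary law. Since $\mu=\mu^*$ for every $x$, the first bound follows from the convexity of $\dist$.

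For the second bound, put $g_i(x)=\EE_xf(X_i(T))$, and let $c_i$ be the mean of $f$ at time $0$ under $R_i^k(\mu^*)$. Then $n^{-1}\sum_i|g_i(x)-c_i|\le\epsilon/2$ for every $x$. By Lemma~\ref{lem-local}, for all but $o(n^2)$ pairs, $X_i(T)$ and $X_j(T)$ are independent given $x$. For such a pair the covariance equals $\Cov(g_i,g_j)$, whose absolute value is at most $\EE|g_i-c_i|$. Averaging over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-track}]
The convergence at fixed times follows from Lemma~\ref{lem-local}, with the history included in the type, and from the concentration bound above. Let $\mu^*$ be the limit of $\mu(t)$, and let $\delta$ be as in the definition of stability. We may assume that $\epsilon<\delta$.

Since $\cS$ is compact, there is $\ell$ with the following property. Every $\mu\in\cS$ with $\dist(\mu^{(u)},\mu^*)\le\delta$ for $1\le u\le\ell$ satisfies $\dist(\mu,\mu^*)\le\epsilon/4$. Take $T$ and $c$ from Theorem~\ref{thm-main}, with accuracy $\epsilon'=2^{-\ell}\epsilon/4$. Choose $T'\ge T$ such that $\dist(\mu(t),\mu^*)\le\epsilon/4$ for all $t\ge T'$. W.h.p., $\dist(\hat\Phi_n(t),\mu(t))\le\epsilon/4$ for all $t\le T'+\ell$.

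We show by induction that $\dist(\hat\Phi_n(t),\mu^*)\le\epsilon/2$ for $T'\le t\le e^{cn}$. This holds up to time $T'+\ell$. For a later time $t$, choose $\mu\in\cS$ within $\epsilon'$ of $\hat\Phi_n(t)$. Deleting one letter multiplies distances by at most two. Hence, for $1\le u\le\ell$, the law $\mu^{(u)}$ is within $\epsilon/4$ of $\hat\Phi_n(t-u)$, and so within $\delta$ of $\mu^*$. Therefore $\dist(\hat\Phi_n(t),\mu^*)\le\epsilon'+\epsilon/4\le\epsilon/2$. The corollary follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
Let all in-degrees and out-degrees equal three, let $r=1$, and let each neuron take the sum of its inputs modulo two. Then $b=1$, and $X(t)=M^tx$, where $M$ is the adjacency matrix over $\mathbb F_2$.

We first bound the kernel of $M$; much sharper results are due to Huang~\cite{Huang}. Let $y$ be a vector in the kernel with density $q$. Let $\beta$ be the empirical law of its input triples. This law is carried by the even triples, and the average of its three marginals has density $q$. Any two coordinates determine the third. By subadditivity and concavity, $H(\beta)\le2H(q)$, where $H(q)$ is the binary entropy. As in (\ref{eq-match}), the expected number of vectors with given $q$ and $\beta$ is at most
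$$(3n+1)^2e^{n(H(q)+H(\beta)-3H(q))}\le(3n+1)^2 .$$
There are polynomially many pairs $(q,\beta)$. So w.h.p.\ the kernel has dimension $O(\log n)$, and the image of $M^T$ has codimension $o(n)$.

Every vector is then within Hamming distance $o(n)$ of this image. Hence the image contains $e^{nH(1/4)-o(n)}$ vectors of density $1/4+o(1)$. They have distinct preimages under $M$ in the image of $M^{T-1}$. By counting, one of these preimages has density at least $1/4-o(1)$. We have thus found $x$ such that $X(T-1)$ has density at least $1/4-o(1)$ and $X(T)$ has density $1/4+o(1)$.

For a solution $\mu\in\cS$, the densities $q'$ and $q$ at times $-1$ and $0$ satisfy $q=g(q')$, where $g(q')=(1-(1-2q')^3)/2$. The function $g$ is increasing and $3$-Lipschitz, and $g(1/4)=7/16$. For $\hat\Phi_n(T)$ we have $|q-g(q')|\ge3/16-o(1)$. This quantity is $16$-Lipschitz for $\dist$. Hence $\dist(\hat\Phi_n(T),\cS)\ge3/256-o(1)$, which exceeds $1/100$ for large $n$.
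\end{proof}

\end{document}
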